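# Matching the core without enumerating the junk

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyzinski and Sussman proved that graph matching aligns the correlated cores of two random graphs when the remaining vertices, the junk, behave as white noise and are not too numerous. We give a short proof of their theorem. Instead of examining every alignment of the junk, we optimize over the junk first, after which its contribution cancels in conditional expectation by symmetry. One application of the bounded differences inequality and one geometric series complete the argument. The proof also removes their restriction on the junk: at constant density and correlation, a core of order $\sqrt{n\log n}$ is matchable among $n$ vertices, well below the threshold $n^{3/4}$ that they conjectured. Finally, we show that a logarithmic condition, used in the original proof but absent from the original statement, cannot be omitted.

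## 1 Introduction and Background

Graph matching asks for the relabeling of one graph that makes it agree with another on as many vertex pairs as possible; see [Conte et al., 2004] for algorithms and applications. When the graphs are random and share a hidden vertex correspondence, the question of *matchability* is whether the best relabeling is the hidden one. For correlated Erdős-Rényi graphs, sufficient conditions were given in [Pedarsani and Grossglauser, 2011] and sharp thresholds in [Cullina and Kiyavash, 2017, Wu et al., 2021]. Heterogeneous edge probabilities were treated in [Lyzinski et al., 2016].

The main result of [Lyzinski and Sussman, 2017], their Theorem 5, concerns graphs in which only $n_c$ core vertices have partners, while $n_j$ junk vertices have independent edges of a common density. It says that graph matching recovers the core with $n_j$ up to order $n_c/\log n_c$, when the other parameters are constant. A revision of that paper [Lyzinski and Sussman, 2019] treats general junk after centering the graphs, again with nearly linear junk. Related models have been studied with other estimators: a mismatch cost designed for partial overlap [Kazemi et al., 2015], the $k$-core estimator [Ameen and Hajek, 2023], and optimization over partial matchings of known size [Huang et al., 2024]. The ordinary objective has the extra difficulty that it must also align the junk. For the theorem considered here, we know of no proof simpler than the original.

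In this note we prove that theorem in a stronger form, using only the textbook inequality recalled in Section 1.2. Section 2 states the results and compares the two arguments, and Section 3 discusses what remains open. Complete proofs are in Appendix A.

**Notation:** We write $[n]=\{1,\dots,n\}$. The letters $e$ and $f$ denote unordered pairs of distinct vertices, and $A_e$ is the corresponding entry of a symmetric matrix $A$. A permutation acts on pairs by $\pi\{u,v\}=\{\pi(u),\pi(v)\}$, and it *moves* any vertex or pair that it does not fix. Logarithms are natural, and $0\log 0=0$.

### 1.1 Correlated heterogeneous Erdős-Rényi graphs

**Definition 1.** Let $A$ and $B$ be adjacency matrices of simple graphs on $[n]$. A permutation $\pi$ of $[n]$ is *optimal* if it maximizes

$$S(\pi)=\sum_e A_eB_{\pi e}.$$

If $P$ is the permutation matrix with $P_{u,\pi(u)}=1$, then

$$\delta(P):=\|A-PBP^T\|_F^2=2\sum_e(A_e+B_e)-4S(\pi).$$

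The optimal permutations are therefore exactly the solutions of the graph matching problem.

**Definition 2.** Let $n=n_c+n_j$ with $n_c\ge2$. Call $C=[n_c]$ the *core* and $[n]\setminus C$ the *junk*. In the *core-junk model with white-noise junk*, the vectors $(A_e,B_e)$ are independent over $e$. The variables $A_e$ and $B_e$ are both $\mathrm{Bern}(\Lambda_e)$ and have correlation $R_e\ge0$. On every pair containing a junk vertex, $R_e=0$ and $\Lambda_e=p$, for one fixed $p\in(0,1)$. We set

$$\epsilon=\min_{e\subseteq C}2R_e\Lambda_e(1-\Lambda_e)=2\min_{e\subseteq C}\operatorname{Cov}(A_e,B_e).$$

The core is *matchable* if every optimal permutation fixes every core vertex.

This is the model of [Lyzinski and Sussman, 2017, Theorem 5], and we assume it throughout. Since two uncorrelated Bernoulli variables are independent, it has the following property.

> $(\ast)$ The entries $B_f$ with $f\not\subseteq C$ are i.i.d., and they are independent of $A$ and the remaining entries of $B$ taken together.

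### 1.2 Bounded differences

**Proposition 3** ([McDiarmid, 1989]; see also [Boucheron et al., 2013, Theorem 6.2]). *Let $X$ be a real function of at most $m$ independent random variables, each taking finitely many values. Suppose that changing any one of them changes $X$ by at most $b$. Then for all $t\ge0$,*

$$\mathbb P(X\le \mathbb EX-t)\le\exp\{-2t^2/(mb^2)\}.$$

## 2 Core-junk matchability

Our main bound assumes no relation between $n_c$, $n_j$ and $\epsilon$.

**Theorem 4.** *In the model of Definition 2,*

$$\mathbb P(\text{the core is not matchable})\le 2n^3\exp\{-\theta\},\qquad\text{where }\ \theta=\frac{\epsilon^2(n_c-2)^2}{64\,n}.$$

In particular, the failure probability is at most $2/n$ whenever $\epsilon(n_c-2)\ge16\sqrt{n\log n}$. For fixed $\epsilon>0$, this allows an amount of junk that is nearly quadratic in the size of the core.

The theorem of Lyzinski and Sussman follows by specializing to little junk. In their notation, $\mathcal Q$ is the set of permutation matrices fixing every core vertex and $\mathcal P$ is its complement.

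**Corollary 5.** *If $\epsilon^2n_c>2000\max\{n_j\log n_j,\ \log n_c\}$, then*

$$\mathbb P\big(\exists P\in\mathcal P\text{ such that }\delta(P)\le\delta(Q)\text{ for all }Q\in\mathcal Q\big)\le\exp\{-\epsilon^2n_c/200\}.$$

The original statement writes this upper bound as $\exp\{-O(\epsilon^2n_c)\}$ and has no $\log n_c$ in its hypothesis. That term is redundant when $n_j\log n_j\ge\log n_c$. Otherwise it is needed in the last step of the original proof, and Proposition 8 below shows that the statement is false without it.

The idea behind Theorem 4 is to record only the matches that have a core vertex at one end or both. Define the *core part* of a permutation $\pi$ to be its restriction to $C\cup\pi^{-1}(C)$. Few core parts move a given number of core vertices, and the following lemma rules out all extensions of a core part at once.

**Lemma 6.** *Let $\phi$ be the core part of a fixed permutation that moves exactly $k\ge1$ core vertices. Then*

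$$\mathbb P(\text{some optimal permutation extends }\phi)\le\exp\{-k\theta\}.$$

To prove it, we compare the best extension of $\phi$ with the best extension of the identity. Each involves a maximum over alignments of the remaining junk. Neither maximum has to be estimated, because the two have the same conditional distribution. The details are in Appendix A.1.

**Remark 7.** The pattern of an expectation gap, concentration and a union bound is that of [Lyzinski and Sussman, 2017]. The gap in Eq. (2) below is essentially their Lemma 6, which we rederive by completing a square. Grouping permutations by their action on the core appears in their Theorem 8, where the padded objective is constant on each group. A count of partial matchings like ours appears in [Huang et al., 2024], and applying bounded differences to an optimal value is classical [McDiarmid, 1989].

The new step is the cancellation of the two maxima. It makes unnecessary the union bound over junk permutations, and with it the factor $n_j^{2n_j}$ that the original hypothesis is there to absorb. The present proof also dispenses with:

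- the companion permutation $\tau_{id}$, constructed by following orbits;
- the separate bookkeeping of core-to-core and core-to-junk errors;
- the cycle decomposition and the rearrangement inequality;
- the representation of each correlated pair by three Bernoulli variables, and the variance-dependent inequality of [Kim et al., 2002] with its range condition.

We finish by justifying the term $\log n_c$ in Corollary 5. Without junk, obstructions at this scale are known [Lyzinski, 2016, Wu et al., 2021]. A standard change of measure gives the version we need.

**Proposition 8.** *Suppose that $\Lambda_e=1/2$ for all $e$ and that $R_e=\varrho$ for all $e\subseteq C$, so that $\epsilon=\varrho/2$. Then for every $n_j$,*

$$\mathbb P(\text{the core is matchable})\le\left(\frac{\exp\{1+2\epsilon^2n_c\}}{n_c}\right)^{n_c/2}.$$

Take $n_j=2$ and $\varrho^2=(\log n_c)/n_c$. Then $\epsilon^2n_c=\frac14\log n_c$ eventually exceeds $c\,n_j\log n_j$ for any constant $c$, yet the probability that the core is matchable tends to zero. Proposition 8 is proved in Appendix A.3.

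## 3 Discussion

Lyzinski and Sussman [2017, Section 6] suggested a threshold near $n_c=n^{3/4}$. Their heuristic weighs the core signal, of order $n_c^2$, against the total gain from optimizing over the junk. Theorem 4 shows that much smaller cores are matchable. The reason is that the gain from the junk is equally available whether or not the core is correctly aligned.

When $n_j=O(n_c)$, Proposition 8 shows that the condition $\epsilon^2n_c^2\gtrsim n\log n$ is optimal up to a constant among conditions stated in terms of $\epsilon$, $n_c$ and $n$. We have not proved a matching lower bound for $n_j\gg n_c$. Such a bound would be specific to the objective of Definition 1, since an estimator that knows $n_c$ can recover cores of logarithmic size in the dense homogeneous model [Huang et al., 2024]. Our argument relies on $(\ast)$, and we make no claim about heterogeneous junk.

## A Proofs

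### A.1 Proof of Theorem 4

*Proof of Lemma 6.* Let $W$ be the domain of $\phi$. Every vertex of $W\setminus C$ is sent to one of the $k$ moved core vertices, so $|W\setminus C|\le k$.

The sets $W$ and $\phi(W)$ both contain $C$ and have the same size, so some permutation $r$ fixing $C$ pointwise carries $\phi(W)$ onto $W$. Relabeling $B$ by $r$ preserves the law of $(A,B)$, by $(\ast)$, and replaces each optimal $\pi$ by $r\pi$. Since $r\phi$ moves the same core vertices as $\phi$, we may assume that $\phi$ permutes $W$. Let it act as the identity outside $W$. It then moves at most $2k$ vertices, so the set $M$ of pairs that it moves has $|M|\le2kn$.

Let $g$ range over the permutations fixing $W$ pointwise. The permutations that agree with $\phi$ on $W$ are the products $\phi g$. If one of them is optimal, then

$$X:=\max_g S(g)-\max_g S(\phi g)\le0.$$

Writing $M_W=\{e\in M:e\subseteq W\}$ and separating the pairs inside $W$, we have

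$$X=\sum_{e\in M_W}A_e(B_e-B_{\phi e})\;+\;\max_g\sum_{e\not\subseteq W}A_eB_{ge}\;-\;\max_g\sum_{e\not\subseteq W}A_eB_{\phi ge}.\tag{1}$$

Condition on $(A_e,B_e)$ for all $e\notin M$, and write $\mathbb P'$ and $\mathbb E'$ for conditional probability and expectation.

The second maximum in Eq. (1) is obtained from the first by replacing $B_f$ with $B_{\phi f}$ for every $f\not\subseteq W$. This leaves the conditioned entries in place and permutes the others, which by $(\ast)$ are i.i.d. and independent of everything else. The two maxima therefore have the same conditional expectation. Since $\phi$ permutes $M_W$ without fixed points,

$$\begin{aligned}
\mathbb E'X&=\sum_{e\in M_W}\Big(\operatorname{Cov}(A_e,B_e)+\Lambda_e^2-\Lambda_e\Lambda_{\phi e}\Big)\\
&=\sum_{e\in M_W}\Big(\operatorname{Cov}(A_e,B_e)+\tfrac12(\Lambda_e-\Lambda_{\phi e})^2\Big)\ \ge\ \frac\epsilon2\cdot\frac{k(n_c-2)}2 .
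\end{aligned}\tag{2}$$

For the inequality, note that if $u$ is a moved core vertex and $v\in C\setminus\{u,\phi(u)\}$, then the core pair $\{u,v\}$ lies in $M_W$. There are at least $k(n_c-2)$ such choices of $(u,v)$, and each pair arises at most twice.

Raising one entry $A_e$ or $B_e$ from $0$ to $1$ raises every $S(\pi)$, and hence both maxima defining $X$, by $0$ or $1$. Thus changing one of the independent vectors $(A_e,B_e)$, $e\in M$, changes $X$ by at most $2$. Proposition 3, with $m=2kn$, $b=2$ and $t=\epsilon k(n_c-2)/4$, gives

$$\mathbb P'(X\le0)\le\exp\{-t^2/(4kn)\}=\exp\{-k\theta\}.$$

Averaging over the conditioning proves the lemma. $\square$

*Proof of Theorem 4.* If $\pi$ moves exactly $k$ core vertices, its core part is determined by the $k$ triples $(\pi^{-1}(v),v,\pi(v))$ with $v$ a moved core vertex. There are thus at most $n^{3k}$ such core parts. With $x=n^3\exp\{-\theta\}$, Lemma 6 gives

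$$\mathbb P(\text{the core is not matchable})\le\min\Big\{1,\ \sum_{k\ge1}x^k\Big\}\le2x.\qquad\square$$

### A.2 Proof of Corollary 5

*Proof.* The event in the corollary occurs exactly when $\mathcal P$ contains a minimizer of $\delta$, that is, when the core is not matchable. Since $\epsilon\le1/2$ and $n_c\ge2$, the hypothesis gives $n_c>8000\max\{n_j\log n_j,\log2\}$. Hence $n_c>5000$ and $n\le2n_c$, so that

$$\theta\ge\frac{\epsilon^2n_c}{130}\qquad\text{and}\qquad 2n^3\le n_c^4\le\exp\Big\{\frac{\epsilon^2n_c}{500}\Big\}.$$

The claim follows from Theorem 4, because $\frac1{130}-\frac1{500}>\frac1{200}$. $\square$

### A.3 Proof of Proposition 8

*Proof.* Let $\mathbb P_0$ be the law of two independent, uniformly random graphs on $[n]$. For a permutation $\sigma$ of $C$, let $G_\sigma$ be the event that every optimal permutation agrees with $\sigma$ on $C$. These $n_c!$ events are disjoint, and relabeling $B$ shows that they are equally likely under $\mathbb P_0$. Hence

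$$\mathbb P_0(G_{\mathrm{id}})\le1/n_c!\le n_c^{-n_c}\exp\{n_c\}.$$

The density of $\mathbb P$ with respect to $\mathbb P_0$ is $L=\prod_{e\subseteq C}\big(1+\varrho(-1)^{A_e+B_e}\big)$, and

$$\mathbb E_0L^2=(1+\varrho^2)^{\binom{n_c}2}\le\exp\{2\epsilon^2n_c^2\}.$$

By the Cauchy-Schwarz inequality, $\mathbb P(G_{\mathrm{id}})^2\le\mathbb P_0(G_{\mathrm{id}})\,\mathbb E_0L^2$, which gives the stated bound. $\square$
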